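# A short proof of criticality of limit points in unconstrained Low Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given continuously differentiable functions $f_1,\ldots,f_m$ on $\mathbb{R}^n$, the unconstrained Low Order-Value Optimization problem (LOVO) asks for a minimizer of their pointwise minimum. Andreani, Martínez, Martínez and Yano introduced two line-search algorithms for this problem. They proved that limit points of the first are weakly critical and that limit points of the second are strongly critical. We derive both theorems, under the original hypotheses, from one inequality about a single iteration. For the second algorithm this inequality holds for every $f_i$, including those on which no line search is made. The proof uses only continuity and the Mean Value Theorem.

**Key words:** Low Order-Value Optimization, line search, global convergence, strongly critical points.

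## 1 Introduction

Given continuously differentiable functions $f_1,\ldots,f_m:\mathbb{R}^n\to\mathbb{R}$, we consider the problem

$$\text{Minimize } f_{min}(x)=\min\{f_1(x),\ldots,f_m(x)\},\qquad x\in\mathbb{R}^n. \tag{1}$$

Minimizing the sum of the $p$ smallest among $r$ given functions has this form, with one $f_i$ for each choice of $p$ summands.

In [1] Andreani, Martínez, Martínez and Yano introduced Algorithms **U1** and **U2** for (1). Their central result is that limit points of **U1** are weakly critical [1, Theorem 3.2] and limit points of **U2** are strongly critical [1, Theorem 4.2]. It assumes no convexity, Lipschitz condition or boundedness. We prove both statements in full. The local and constrained results of [1] are not treated here.

The only earlier proof for **U2** known to us is the one in [1], which has three stages. First, **U1** is analyzed by extracting a convergent subsequence of normalized rejected steps, as in [4, Proposition 1.2.1]. Next, that result is applied to an auxiliary sequence, to show that **U2** eventually searches on all the relevant functions near a limit point. Finally, the subsequence argument is repeated for each of these functions.

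Related methods have been analyzed under stronger hypotheses. In [5] weak criticality was proved for a Levenberg–Marquardt method, assuming Lipschitz gradients and a bounded level set. In [2] Clarke stationarity was obtained for line searches on upper-$C^2$ functions. The closest analogue of the theorem on **U2** is due to Pang, Razaviyayn and Alvarado [8]. It concerns difference-of-convex programs and a method that solves exact proximal subproblems for the nearly active pieces. These results do not cover the theorems of [1].

Our proof does not determine which functions are searched. We show that, for **U2** and *every* index $i$, a large gradient $\nabla f_i(x_k)$ forces a large gap

$$f_i(x_k)-f_{min}(x_{k+1}).$$

If $f_i$ is active at a limit point, this gap tends to zero as the point is approached, and so does the gradient.

For a searched function, the bound on the gap is the classical sufficient-decrease estimate for Armijo's rule; see [3] and [7, Section 14.2]. The gap for searched functions also appears in [1, formula (41)]. Excluding limit points by a locally uniform decrease is the principle of Polak's algorithm models [9]. What we add is that the same bound holds for the functions that **U2** skips. This reduces the three stages to one.

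Section 2 recalls the definitions and the algorithms. Section 3 contains the proof, and Section 4 compares it with the earlier arguments.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, and $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$.
- $\lim_{k\in K}$ is the limit as $k\to\infty$ within an infinite set $K\subset\mathbb{N}$.
- $I_{min}(x)=\{i \mid f_i(x)=f_{min}(x)\}$ is the set of indices that are *active* at $x$.

## 2 Optimality conditions and algorithms

The definitions and algorithms of this section come from [1]. A point $x$ is *weakly critical* if $\nabla f_i(x)=0$ for some $i\in I_{min}(x)$. It is *strongly critical* if this holds for all $i\in I_{min}(x)$.

Fix parameters $\theta,\alpha\in(0,1)$, $M>1$ and $\beta,t_{one},\delta,\varepsilon>0$. Given an iterate $x_k$, a function $\varphi$ and a vector $g\neq0$, we call a pair $(d,t)\in\mathbb{R}^n\times(0,\infty)$ *admissible for* $(\varphi,g)$ if

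$$g^Td\le-\theta\|g\|\|d\|,\qquad \|d\|\ge\beta\|g\|, \tag{2}$$

and

$$t\ge t_{one}\quad\text{or}\quad \Big[\varphi(x_k+\bar t d)>\varphi(x_k)+\alpha\bar t\,g^Td\ \text{ for some }\bar t\in(0,Mt]\Big]. \tag{3}$$

(In [1] the positivity of $\bar t$ is implicit in the algorithms and explicit in the proof of Theorem 3.2.) Both algorithms start from an arbitrary $x_0$. Iteration $k$ runs as follows.

**Algorithm U1.**

**Step 1.** Pick $\nu(k)\in I_{min}(x_k)$ and put $g=\nabla f_{\nu(k)}(x_k)$. Stop if $g=0$. Otherwise put $J_k=\{\nu(k)\}$.

**Step 2.** Find a pair $(d,t)$ admissible for $(f_{min},g)$ and a point $x_{k+1}$ with
$$f_{min}(x_{k+1})\le f_{min}(x_k)+\alpha t\,g^Td.$$

**Algorithm U2.**

**Step 1.** Stop if $x_k$ is strongly critical. Otherwise form $J_k$ by one of two rules.

- *Single search.* If $\|\nabla f_j(x_k)\|>\delta$ for every $j\in I_{min}(x_k)$, let $J_k$ consist of one element of $I_{min}(x_k)$.
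- *Multiple search.* If not, let $J_k=\{j\mid f_j(x_k)\le f_{min}(x_k)+\varepsilon,\ \nabla f_j(x_k)\ne0\}$.

**Step 2.** For each $i\in J_k$, find a pair $(d^i,t^i)$ admissible for $(f_i,\nabla f_i(x_k))$ with
$$f_i(x_k+t^id^i)\le f_i(x_k)+\alpha t^i\,\nabla f_i(x_k)^Td^i.$$

**Step 3.** Take any $x_{k+1}$ with $f_{min}(x_{k+1})\le f_i(x_k+t^id^i)$ for all $i\in J_k$.

The line searches can always be carried out by backtracking from $t_{one}$, with factor $1/M$, along any direction that satisfies (2).

The two algorithms share the following property. For each $i\in J_k$, with $g=\nabla f_i(x_k)$, the computed pair $(d,t)$ is admissible for $(f_i,g)$ and

$$f_{min}(x_{k+1})\le f_i(x_k)+\alpha t\,g^Td. \tag{4}$$

For **U2** this combines Steps 2 and 3. For **U1** it holds because $f_{\nu(k)}\ge f_{min}$, with equality at $x_k$.

Moreover, $J_k$ always contains an active index. In a multiple search this is because $x_k$ is not strongly critical. Applying (2) and (4) to that index gives

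$$f_{min}(x_{k+1})\le f_{min}(x_k). \tag{5}$$

## 3 Convergence to weakly and strongly critical points

In Lemma 3.1 we bound the gap in one iteration. Theorem 3.1 then follows by continuity.

**Lemma 3.1.** *Let $x_{k+1}$ be computed from $x_k$ by* **U1** *or* **U2**. *Suppose that $\gamma,\rho>0$ satisfy*

$$\|\nabla f_j(x)-\nabla f_j(x_k)\|\le(1-\alpha)\theta\gamma\quad\text{for all } x\in B(x_k,\rho),\ j=1,\ldots,m, \tag{6}$$

*and put $c=\alpha\theta\gamma\min\{t_{one}\beta\gamma,\ \rho/M\}$. Then, for every $i\in J_k$,*

$$\|\nabla f_i(x_k)\|\ge\gamma\quad\Longrightarrow\quad f_i(x_k)-f_{min}(x_{k+1})\ge c. \tag{7}$$

*For* **U2**, *if $\gamma\le\delta$ and $c\le\varepsilon$, then (7) holds for every $i\in\{1,\ldots,m\}$.*

*Proof.* Put $g=\nabla f_i(x_k)$ and assume that $\|g\|\ge\gamma$.

Suppose that $i\in J_k$, and let $(d,t)$ be the pair in (4). By (2), $\theta\gamma\|d\|\le-g^Td$. So, whenever $\tau>0$ and $\tau\|d\|\le\rho$, the Mean Value Theorem and (6) give

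$$f_i(x_k+\tau d)-f_i(x_k)\le\tau g^Td+(1-\alpha)\theta\gamma\,\tau\|d\|\le\alpha\tau\,g^Td.$$

Hence the second alternative of (3), with $\varphi=f_i$, implies $Mt\|d\|\ge\bar t\|d\|>\rho$. The first alternative implies $t\|d\|\ge t_{one}\beta\gamma$, by (2). In both cases (4) yields

$$f_i(x_k)-f_{min}(x_{k+1})\ge\alpha\theta\gamma\,t\|d\|\ge c.$$

Now consider **U2**, with $\gamma\le\delta$, $c\le\varepsilon$ and $i\notin J_k$. In a single search, $J_k=\{j\}$ with $\|\nabla f_j(x_k)\|>\delta\ge\gamma$ and $f_j(x_k)\le f_i(x_k)$, so the bound just proved for $j$ implies the bound for $i$. In a multiple search, since $g\neq0$, the index $i$ was left out because $f_i(x_k)>f_{min}(x_k)+\varepsilon$. By (5), its gap exceeds $\varepsilon\ge c$. □

**Theorem 3.1.** *Let $\{x_k\}$ be an infinite sequence generated by* **U1** *or* **U2**, *and suppose that $\lim_{k\in K}x_k=x_*$.*

*(a) For* **U1**, *the point $x_*$ is weakly critical and*
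$$\lim_{k\in K}\|\nabla f_{\nu(k)}(x_k)\|=0.$$
*Every index $i$ that equals $\nu(k)$ for infinitely many $k\in K$ satisfies $i\in I_{min}(x_*)$ and $\nabla f_i(x_*)=0$.*

*(b) For* **U2**, *the point $x_*$ is strongly critical and*
$$\lim_{k\in K}\ \max_{i\in I_{min}(x_k)}\|\nabla f_i(x_k)\|=0.$$

*Proof.* Fix $\gamma\in(0,\delta]$. The gradients are continuous at $x_*$, so there is $\rho>0$ such that $\|\nabla f_j(x)-\nabla f_j(y)\|\le(1-\alpha)\theta\gamma$ for all $j$ and all $x,y\in B(x_*,2\rho)$. Take $\rho$ small enough that the constant $c$ of Lemma 3.1 is at most $\varepsilon$.

For all large $k\in K$ we have $x_k\in B(x_*,\rho)$, so (6) holds. Strict inequalities between continuous functions persist near $x_*$, so for all large $k\in K$ we also have

$$I_{min}(x_k)\subset I_{min}(x_*)\qquad\text{and}\qquad f_i(x_k)<f_{min}(x_*)+c\ \text{ for all } i\in I_{min}(x_*). \tag{8}$$

The values $f_{min}(x_k)$ are nonincreasing by (5) and tend to $f_{min}(x_*)$ along $K$. Hence $f_{min}(x_*)\le f_{min}(x_{k+1})$ for every $k$, and (8) gives

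$$f_i(x_k)-f_{min}(x_{k+1})<c\quad\text{for all } i\in I_{min}(x_*).$$

By Lemma 3.1, $\|\nabla f_i(x_k)\|<\gamma$ for all large $k\in K$. Here $i=\nu(k)$ in the case of **U1**, and $i$ is any element of $I_{min}(x_*)$ in the case of **U2**. Since $\gamma$ is arbitrarily small, these gradients tend to zero along $K$.

For **U1** this is the limit in (a). An index chosen for infinitely many $k\in K$ is active at $x_*$ by (8), and its gradient vanishes at $x_*$ by continuity. Such an index exists because $m$ is finite, so $x_*$ is weakly critical.

For **U2**, continuity gives $\nabla f_i(x_*)=0$ for all $i\in I_{min}(x_*)$, and the inclusion in (8) gives the limit in (b). □

**Remarks.**

1. Part (a) is Theorem 3.2 of [1]. Part (b) contains Theorem 4.2 of [1], whose second assertion asks only for one iterate at which all active gradients are below a given tolerance.

2. Continuity of the gradients was used only at $x_*$, and compactness was not used at all. The proof therefore applies unchanged to Fréchet differentiable functions on a real Hilbert space whose gradients are continuous at $x_*$.

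3. The last assertion of Lemma 3.1 is what separates the two algorithms. Take the example $f_1(x)=x$, $f_2(x)=x^2$ from [1], with $\alpha=1/2$, $\beta=1/4$ and $t_{one}=1$. Using $d=-x_k/2$ and $t=1$, Algorithm **U1** can generate $x_k=2^{-k-1}$. The gap $f_1(x_k)-f_{min}(x_{k+1})$ tends to zero although $f_1'=1$, and the limit $0$ is not strongly critical.

Since $c$ is explicit, the lemma also gives an iteration bound under additional hypotheses. Bounds for other methods may be found in [6], for difference-of-convex programs, and in [10], for weak criticality in LOVO.

**Corollary 3.1.** *Assume that every $\nabla f_i$ is Lipschitz on $\mathbb{R}^n$ with constant $L>0$, and that $f_{min}\ge f_{low}$ for some real $f_{low}$. Let*

$$\kappa=\alpha\theta\min\Big\{t_{one}\beta,\ \frac{(1-\alpha)\theta}{ML}\Big\},\qquad 0<\gamma\le\min\{\delta,\sqrt{\varepsilon/\kappa}\}.$$

*Then* **U2** *completes at most $2(f_{min}(x_0)-f_{low})/(\kappa\gamma^2)$ iterations at which some index $i$ satisfies*

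$$f_i(x_k)\le f_{min}(x_k)+\kappa\gamma^2/2\qquad\text{and}\qquad\|\nabla f_i(x_k)\|\ge\gamma.$$

*Proof.* With $\rho=(1-\alpha)\theta\gamma/L$, condition (6) holds at every iterate and $c=\kappa\gamma^2\le\varepsilon$. By (7), each of these iterations lowers $f_{min}$ by at least $c/2$. By (5), no iteration raises it. □

## 4 Final remarks

In [1] the theorem on **U2** depends on Lemma 4.1 of that paper, which in turn depends on the theorem on **U1**. The present proof removes the following parts of that chain:

- The proof that single searches eventually cease along a convergent subsequence, together with its auxiliary **U1** sequence.
- The verification that an index active at $x_*$ eventually belongs to $J_k$, unless its gradient vanishes infinitely often.
- The second analysis of the line search.
- The nested subsequences and the compactness of the unit sphere.
- The two separate arguments by contradiction for the gradients at the iterates.

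For $m=1$ our proof reduces to the classical sufficient-decrease argument for a smooth function. Beyond that argument, the theorems of [1] require only the last paragraph of the proof of Lemma 3.1 and the continuity statement (8).
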